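\documentclass[12pt, twoside, leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oU}{\overline{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\baselineskip=17pt

\title{Escaping certain ruin under utility-optimal dividend payments for a Cram\'er-Lundberg risk process with interest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurance company with Cram\'er-Lundberg reserves (claim intensity $\lambda$, claims $Y$ of finite mean) earns interest at rate $r>0$. It maximizes the expected utility of its unrestricted dividend rate, discounted at rate $\beta>r$. For linear utility the optimal strategy is known to end in ruin. We show that risk aversion can reverse this, and we find sharp thresholds. Survival always requires a bounded utility. If the absolute risk aversion tends to $\gamma\in(0,\infty)$, a company with large reserves survives with positive probability whenever $\lambda\E(e^{r\gamma Y}-1-r\gamma Y)>\beta-r$. If $Y$ has an exponential moment of order above $r\gamma$, the opposite strict inequality makes ruin certain, and for monotone risk aversion an integral test decides the case of equality. For subexponential claims in a maximum domain of attraction, we find the threshold for the ratio of the utility shortfall to the claim tail, assuming that this ratio converges.
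\end{abstract}

\section{Introduction}\label{sec:intro}

A dividend strategy that is optimal in the sense of De Finetti \cite{DeFin} ruins the company with probability one. In the continuous time model of Gerber \cite{Gerb} the uncontrolled reserves are:
\begin{equation*}
R_t=x+\mu t-S_t,\qquad S_t=\sum_{i=1}^{N_t}Y_i,
\end{equation*}
and ruin is certain because the optimal strategy keeps the reserves below a fixed level. The same happens if they earn interest at a rate below the discount rate, see Albrecher and Thonhauser \cite{AT}. The usual remedy is to impose safety from outside, by a bound on the dividend rate or on the ruin probability; see e.g. \cite{KLP,Hipp}. Hubalek and Schachermayer \cite{Hub} and, for the process $R$, Baran and Palmowski \cite{BP} let the shareholders value the dividend rate through a concave utility. We ask whether such shareholders ever choose, without being constrained, a strategy under which the company can live forever.

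Let $\mu>0$ and let $N$ be a Poisson process of intensity $\lambda>0$. The claims $Y,Y_1,Y_2,\ldots$ are positive, i.i.d. and independent of $N$, with continuous d.f. $F$, tail $\oF=1-F$ and mean $m<\infty$. No net profit condition is needed. We add a force of interest $r$ to the model of \cite{BP} and, as in \cite{BCP}, remove the bound on the dividend rate. The regulated process is:
\begin{equation*}
X_t=x+\int_0^t(\mu+rX_s-c_s)\,ds-S_t,
\end{equation*}
and $\tau=\inf\{t\geq0\colon X_t<0\}$ is the time of ruin. A strategy $c$ is admissible if it is nonnegative, locally integrable, progressively measurable for the completed filtration of $S$, zero after $\tau$, and such that only a claim can cause ruin. The value function is:
\begin{equation*}
v(x)=\sup_c\E_x\left(\int_0^\tau e^{-\beta t}U(c_t)\,dt\right).
\end{equation*}
Throughout, $\beta>0$, $0\leq r\leq\beta$ and $\delta=\beta-r$. The utility $U$ is continuous, strictly increasing and strictly concave on $[0,\infty)$ and differentiable on $(0,\infty)$, with $U(0)=0$ and $U'(\infty)=0$. If $U$ is bounded we write $\oU=U(\infty)-U$.

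Optimal strategies exist (Lemma \ref{lem:exist}). We write $\psi(x)=\PP_x(\tau<\infty)$ for the ruin probability under an optimal strategy; every statement about $\psi$ holds for every choice of that strategy. We say that \emph{ruin is certain} if $\psi(x)=1$ for all $x\geq0$, and that \emph{the company survives} if $\psi(x)\to0$ as $x\to\infty$.

The closest earlier results concern a consumer with random income who cannot be ruined. For an impatient consumer ($r<\beta$), Schechtman and Escudero \cite{SE} proved that wealth stays bounded under power-like utility, and observed that it may diverge under exponential utility. Rabault \cite{Rab} and A\c{c}\i kg\"oz \cite{Acik} weakened their condition to asymptotically vanishing absolute risk aversion. Caballero \cite{Cab} solved the unconstrained problem with exponential utility in closed form. Chamberlain and Wilson \cite{CW} showed that wealth diverges when $r=\beta$. These are concave problems. In ours, ruin destroys concavity, and a single claim can wipe out reserves of any size.

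Put:
\begin{equation*}
\Psi(\theta)=\lambda\E\left(e^{\theta Y}-1-\theta Y\right)\in[0,\infty].
\end{equation*}
For $r<\beta$ we prove the following.
\begin{enumerate}[(1)]
\item Ruin is certain unless $r>0$, $U$ is bounded, and $\oU$ is dominated by an explicit tail of the aggregate claims (Theorem \ref{thm:nec}). This needs no further assumption on $U$ or $F$.
\item Let $r>0$ and let $-U''/U'$ have a finite limit $\gamma_\infty$. The company survives if $\Psi(r\gamma_\infty)>\delta$ (Theorem \ref{thm:surv}). Suppose that $Y$ has an exponential moment of order above $r\gamma_\infty$. Then ruin is certain if $\Psi(r\gamma_\infty)<\delta$. If moreover $-U''/U'$ is monotone, we obtain a necessary and sufficient condition for survival and the exact order of $\psi$ (Theorem \ref{thm:exact}).
\item Let $r>0$, let $U$ be bounded, and let $F$ be subexponential and in a maximum domain of attraction. Suppose that $\oU(rx)/(U(\infty)\oF(x))$ has a limit. The company survives if the limit is below $\lambda r/(\beta\delta)$, and ruin is certain if it is above (Theorem \ref{thm:heavy}).
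\end{enumerate}
The premium rate enters none of these criteria, and heavy claim tails favour survival. For instance, with exponential utility and claims without exponential moments, ruin is certain for $r=0$, while the company survives for every $r\in(0,\beta)$.

Finally, for $r=\beta$ and claims whose hazard rate is bounded and eventually bounded away from zero, the company survives for every $U$. For $U(c)=c^\alpha$ its ruin probability is then of order $x^{\alpha-1}$ (Theorem \ref{thm:equal}).

\section{Basic properties of the value function}\label{sec:VF}

We put $v=0$ on $(-\infty,0)$. We use dynamic programming in its standard form for piecewise deterministic processes, see \cite{Davis,Schmidli}. For a bounded stopping time $\sigma\leq\tau$,
\begin{equation}\label{eq:DPP}
v(x)\geq\E_x\left(\int_0^\sigma e^{-\beta t}U(c_t)\,dt+e^{-\beta\sigma}v(X_\sigma)\right),
\end{equation}
with equality if $c$ is optimal. Between two claims a strategy follows a \emph{plan}, that is, a deterministic rate $c$ whose path $z_t'=\mu+rz_t-c_t$ stays nonnegative. Conditioning on the first claim gives:
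\begin{equation}\label{eq:plan}
v(x)=\sup\left\{\int_0^T e^{-(\beta+\lambda)t}\big[U(c_t)+\lambda\E v(z_t-Y)\big]dt+e^{-(\beta+\lambda)T}v(z_T)\right\}.
\end{equation}
The supremum is over plans with $z_0=x$. The time $T\leq\infty$ may depend on the plan, and the last term is absent if $T=\infty$. An optimal strategy almost surely follows a maximizing plan from time zero and after each claim.

\begin{lem}\label{lem:basic}
On $[0,\infty)$ the function $v$ is positive and increasing, $v(x)\leq U(\mu+\beta x)/\beta$, and $v(\infty)=U(\infty)/\beta$. For each $L$ there is $p_L>0$ such that for $0\leq x<y\leq L$:
\begin{equation}\label{eq:Lip}
p_L\leq\frac{v(y)-v(x)}{y-x}\leq\frac{(\beta+\lambda)v(y)}{\mu+rx}.
\end{equation}
In particular $v(x)=o(x)$, and if $r>0$ then $v'$ is bounded and tends to zero.
\end{lem}
\begin{proof}
Paying at rate $\mu$ shows that $v(0)>0$. A strategy can be copied from any larger capital, so $v$ is nondecreasing. Since $r\leq\beta$ and $X\geq0$ before ruin, we have $\int_0^\tau e^{-\beta t}c_t\,dt\leq x+\mu/\beta$, and Jensen's inequality gives the upper bound on $v$. A fixed rate $K$ can be paid as long as $x-Kt-S_t>0$. Hence $v(\infty)\geq U(K)/\beta$ for every $K$.

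Without dividends and claims the reserves move from $x$ to $y$ in a time at most $t_0=(y-x)/(\mu+rx)$. Thus $v(x)\geq e^{-(\beta+\lambda)t_0}v(y)$, which gives the right inequality in \eqref{eq:Lip}.

Every plan from $x\leq L$ has $\int_0^1c_t\,dt\leq K_L:=e^\beta(L+\mu/\beta)$. So the set $\{t\leq1\colon c_t\leq2K_L\}$ has measure at least $1/2$. Start from $y$ and raise the rate by $y-x$ on this set. The new path stays above the old one, and \eqref{eq:plan} gives the left inequality with $p_L=\frac12e^{-\beta-\lambda}U'(2K_L+L)$.
\end{proof}

\begin{lem}\label{lem:exist}
For every $x\geq0$ there is an optimal strategy.
\end{lem}
\begin{proof}
Take a maximizing sequence of plans $c^n$ in \eqref{eq:plan} with $T=\infty$. It is bounded in $L^1(e^{-\beta t}dt)$. By Helly's theorem we may assume that the paths $z^n$ converge pointwise. By the theorem of Koml\'os \cite{Kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means $\bar c^n$ converge a.e.; call the limit $c$. By Fatou's lemma the path of $c$ is at least $\lim z^n$. So $c$ is a plan, and the term containing $v$ does not decrease in the limit. Since $U(c)=o(c)$, the functions $U(\bar c^n)$ are uniformly integrable. By concavity the utility term does not decrease either. Thus $c$ is a maximizing plan.

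The pairs formed by a capital and a maximizing plan are a Borel set with nonempty sections. By the Jankov-von Neumann theorem \cite{BS} this set has a universally measurable selector. Use the selected plan at time zero and after each claim. This gives equality in \eqref{eq:DPP} at the minimum of $\tau$ and the $n$th claim time. Since
$e^{-\beta t}v(X_t)\leq e^{-\beta t}U(e^{\beta t}(\mu+\beta x))/\beta\to0$, the strategy is optimal.
\end{proof}

Let $T_L=\inf\{t\geq0\colon X_t<L\}$.

\begin{lem}\label{lem:zeroone}
For each $L>0$ there is $\pi_L>0$ such that under every admissible strategy:
\begin{equation}\label{eq:TL}
\pi_L\PP_x(T_L<\infty)\leq\PP_x(\tau<\infty)\leq\PP_x(T_L<\infty).
\end{equation}
Moreover, $X_t\to\infty$ a.s. on $\{\tau=\infty\}$.
\end{lem}
\begin{proof}
From reserves at most $L$, ruin occurs within one unit of time with conditional probability at least $\pi_L=\PP(S_1>e^r(L+\mu))>0$. This gives \eqref{eq:TL}. By L\'evy's zero-one law the conditional ruin probability tends to zero on $\{\tau=\infty\}$. On that event $X$ therefore eventually stays above every $L$.
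\end{proof}

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:HJB}

For a function $f$ on $\mathbb{R}$ define:
\begin{align*}
Gf(x)&=(\beta+\lambda)f(x)-\lambda\E f(x-Y),\\
H(x,p)&=\sup_{c\geq0}\{U(c)+(\mu+rx-c)p\},\\
Q(x)&=Gv(x)-U(\mu+rx).
\end{align*}
Since $F$ is continuous, so are $Gv$ and $Q$ on $[0,\infty)$. The HJB equation reads $H(x,v'(x))=Gv(x)$. We do not assume that $v$ is concave or everywhere differentiable. We use only the viscosity inequalities for a problem with a state constraint, as in Soner \cite{Soner}.

\begin{lem}\label{lem:visc}
We have $Q\geq0$. Let $\varphi$ be differentiable at $x$.
\begin{enumerate}[\upshape(a)]
\item If $v-\varphi$ has a local minimum at $x>0$, then $H(x,\varphi'(x))\leq Gv(x)$.
\item If $v-\varphi$, restricted to $[0,\infty)$, has a local maximum at $x\geq0$, then $H(x,\varphi'(x))\geq Gv(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
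Take a constant rate in \eqref{eq:plan} and let $T\to0$. This proves (a), and the rate $\mu+rx$ gives $Q(x)\geq0$.

In (b) we may assume, without changing $\varphi'(x)$, that $\varphi$ is $C^1$, $\varphi(x)=v(x)$ and $v(z)\leq\varphi(z)-(z-x)^2$ near $x$. By \eqref{eq:Lip} we have $\varphi'(x)>0$, so $H(z,\varphi'(z))$ is continuous near $x$. If (b) fails, then for some small $\varepsilon>0$:
\begin{equation*}
H(z,\varphi'(z))-(\beta+\lambda)\varphi(z)+\lambda\E v(z-Y)\leq-\varepsilon\quad\text{for }z\geq0,\ |z-x|\leq\varepsilon.
\end{equation*}
For any plan let $T=1\wedge\inf\{t\colon|z_t-x|=\varepsilon\}$, and integrate the derivative of $e^{-(\beta+\lambda)t}\varphi(z_t)$ over $[0,T]$. The expression in braces in \eqref{eq:plan} is then at most $v(x)-e^{-\beta-\lambda}\min(\varepsilon,\varepsilon^2)$, a contradiction.
\end{proof}

Let $\D$ be the set of $x>0$ at which $v$ is differentiable. By Lemma \ref{lem:visc} the HJB equation holds on $\D$. In terms of the drift $h=\mu+rx-c$ it says:
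\begin{equation}\label{eq:Q}
Q(x)=\max_{h\leq\mu+rx}\{hv'(x)+U(\mu+rx-h)-U(\mu+rx)\}.
\end{equation}
We denote the unique maximizer by $b(x)$, and take all limits of $b$ along $\D$. The sign of $b(x)$ is the sign of $d'(x)$, where:
\begin{equation*}
d(x)=v(x)-\int_0^xU'(\mu+rz)\,dz.
\end{equation*}
If $r>0$ and $x$ is large, then $v'(x)<U'(0+)$, so the maximizer is interior and:
\begin{equation}\label{eq:J}
Q(x)=J_x(b(x)),\quad J_x(h):=hU'(\mu+rx-h)+U(\mu+rx-h)-U(\mu+rx).
\end{equation}

\begin{lem}\label{lem:drift}
Under an optimal strategy, almost surely, $X_t\in\D$ and $X_t'=b(X_t)$ for a.e. $t<\tau$ with $X_t>0$. Furthermore:
\begin{enumerate}[\upshape(a)]
\item if $\liminf_{x\to\infty}b(x)>\lambda m$, the company survives;
\item if $\limsup_{x\to\infty}b(x)<\lambda m$, ruin is certain;
\item if $\psi(x_0)<1$, then $d$ is nondecreasing on $[x_0,\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
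For a maximizing plan the expression in braces in \eqref{eq:plan} does not depend on $T$. So for a.e. $t$ both $z_t$ and $v(z_t)$ are differentiable and:
\begin{equation*}
U(c_t)+\frac{d}{dt}v(z_t)=Gv(z_t).
\end{equation*}
If $z_t'\neq0$, the Lipschitz property shows that $z_t\in\D$, and the display says that $z_t'$ attains the maximum in \eqref{eq:Q}. If $z_t'=0$ and $x=z_t>0$, it says that $Q(x)=0$. Apply \eqref{eq:Q} at points $z\to x$ with a fixed small $h$ of either sign, and then let $h\to0$. We get $v'(z)\to U'(\mu+rx)$. Hence $x\in\D$ and $b(x)=0$. This proves the first claim.

In case (a) there are $L$ and $b_0>\lambda m$ such that $X_t\geq x+b_0t-S_t$ up to time $T_L$. By the law of large numbers $\PP_x(T_L<\infty)\to0$. In case (b) the same law excludes $X_t\to\infty$, and Lemma \ref{lem:zeroone} applies.

For (c), take a path from $x_0$ which satisfies the first claim and tends to infinity. It is absolutely continuous between claims, so it maps null sets of times, and the set where $X_t'=0$, to null sets of levels. It has no upward jumps. Thus for a.e. $z>x_0$ we have $b(z)=X_t'>0$ at the first time $t$ with $X_t=z$. Hence $d'>0$ a.e. on $(x_0,\infty)$.
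\end{proof}

If $U$ is bounded we put $v_\infty=U(\infty)/\beta$ and $w=v_\infty-v$. Thus $w>0$, $w(\infty)=0$, and $w=v_\infty$ on $(-\infty,0)$. We also write:
\begin{equation*}
\widehat H(x,p)=U(\infty)-H(x,p)=\inf_{c\geq0}\{\oU(c)-(\mu+rx-c)p\}.
\end{equation*}
Since $Gw=U(\infty)-Gv$, we have:
\begin{equation}\label{eq:Qw}
Q(x)=\oU(\mu+rx)-Gw(x).
\end{equation}
Lemma \ref{lem:visc} now states that $\widehat H(x,-f'(x))\geq Gw(x)$ at a local maximum $x>0$ of $w-f$, and that $\widehat H(x,-f'(x))\leq Gw(x)$ at a local minimum.

\section{A necessary condition for survival}\label{sec:nec}

For $r<\beta$ let $\zeta$ be an exponential time of rate $\delta$, independent of $S$.

\begin{thm}\label{thm:nec}
Let $0\leq r<\beta$ and suppose that $\psi(x_0)<1$ for some $x_0$. Then $r>0$, $U$ is bounded, and for all $z\geq0$:
\begin{equation}\label{eq:nec}
1-\frac{U(\mu+rx_0+rz)}{U(\infty)}\leq\frac{r}{\beta}\,\PP(S_\zeta>z).
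\end{equation}
\end{thm}
\begin{proof}
By Lemma \ref{lem:drift}(c), $d$ is nondecreasing on $[x_0,\infty)$. For $r=0$ this contradicts $v(x)=o(x)$. So $r>0$, and there is a constant $C$ with $U(\mu+rz)\leq rv(z)+C$ for $z\geq x_0$. We may take $C\geq U(\mu+rx_0)$.

For $p\in(0,1]$ let $x_p$ maximize $v(x)-px$ over $x\geq0$; the maximum is positive. Consider separately $c\leq\mu+rx_0$ and $c=\mu+rz$ with $z\geq x_0$. In both cases:
\begin{equation*}
U(c)-cp\leq r\big(v(x_p)-px_p\big)+C.
\end{equation*}
Hence, by the monotonicity of $v$ and Lemma \ref{lem:visc}(b):
\begin{equation*}
\beta v(x_p)\leq Gv(x_p)\leq H(x_p,p)\leq rv(x_p)+\mu+C.
\end{equation*}
Therefore $v(x)\leq v(x_p)+px\leq(\mu+C)/\delta+px$ for all $x$. Letting $p\to0$ shows that $v$ is bounded. By Lemma \ref{lem:basic}, so is $U$.

The inequality $d(x)\leq d(\infty)$ now reads:
\begin{equation}\label{eq:rw}
\oU(\mu+rx)\leq rw(x),\qquad x\geq x_0.
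\end{equation}
Together with \eqref{eq:Qw} and $Q\geq0$ this gives $w(x)\leq q\,\E w(x-Y)$ for $x\geq x_0$, where $q=\lambda/(\lambda+\delta)$. Let $\nu=\min\{n\colon Y_1+\dots+Y_n>z\}$. Iterating up to step $\nu$ and using $w\leq v_\infty$, we obtain:
\begin{equation*}
w(x_0+z)\leq v_\infty\E q^\nu=v_\infty\PP(N_\zeta\geq\nu)=v_\infty\PP(S_\zeta>z).
\end{equation*}
A second use of \eqref{eq:rw} gives \eqref{eq:nec}.
\end{proof}

\begin{rem}
For the power and logarithmic utilities of \cite{BCP}, ruin is thus certain whenever $r<\beta$, whatever the claim law.
\end{rem}

\section{Utilities with a limiting risk aversion}\label{sec:exp}

In this section $0<r<\beta$, the utility is $C^2$ for large arguments, and:
\begin{equation}\label{eq:ARA}
\gamma(c):=-\frac{U''(c)}{U'(c)}\to\gamma_\infty\in[0,\infty)\quad\text{as }c\to\infty.
\end{equation}
We put $\theta=r\gamma_\infty$. If $\theta>0$, then $U$ is bounded. For $a>0$ let $M(a)=\E e^{aY}$ and:
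\begin{equation*}
B(a)=\frac{\lambda(M(a)-1)-\delta}{a}=\lambda m+\frac{\Psi(a)-\delta}{a}\in(-\infty,\infty].
\end{equation*}
For exponential utility, $B(\theta)$ is the drift between claims in the closed form solution without ruin or constraints, compare \cite{Cab}. We first show that the true drift is asymptotically at least as large, even if $M(\theta)=\infty$. Since concavity is not available, we apply a maximum principle to the increments of $v$, a version of the classical doubling of variables.

\begin{lem}\label{lem:lower}
If $\theta>0$, then $\liminf_{x\to\infty}b(x)\geq B(\theta)$.
\end{lem}
\begin{proof}
Fix $b_0<B(\theta)$. By monotone convergence we can choose $L$ and $0<\theta_-<\theta<\theta_+$ such that:
\begin{equation}\label{eq:trunc}
\lambda\E\big(e^{\theta_-Y};Y\leq L\big)-\lambda-\delta\geq\max(b_0\theta_-,b_0\theta_+).
\end{equation}
Take $b_1<\min(b_0,-(\lambda+\delta)/\theta_-)$. Let $\hat b$ be a nondecreasing $C^1$ function equal to $b_1$ on $[0,L]$ and to $b_0$ near infinity. Put $\hat c(x)=\mu+rx-\hat b(x)$ and $k=U'(\hat c)$. If $|b_1|$ is large enough and $\hat b'$ is uniformly small enough, then on $[0,\infty)$:
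\begin{equation*}
-k'/k=\gamma(\hat c)(r-\hat b')\in[\theta_-,\theta_+].
\end{equation*}
Let $\varphi(x)=\int_0^xk$ for $x\geq0$ and $\varphi=0$ on $(-\infty,0)$. Define:
\begin{equation*}
\Phi(x)=H(x,k(x))-G\varphi(x)=U(\hat c(x))+\hat b(x)k(x)-G\varphi(x).
\end{equation*}
Then:
\begin{equation*}
\Phi'(x)=\hat b(x)k'(x)-(\lambda+\delta)k(x)+\lambda\E\big(k(x-Y);Y\leq x\big)\geq0.
\end{equation*}
For $x\leq L$ the inequality follows from the choice of $b_1$, and for $x>L$ from \eqref{eq:trunc}.

We claim that $f=v-\varphi$ is nondecreasing. Suppose instead that $A=\sup_{x\leq y}(f(x)-f(y))>0$, the supremum being over real $x,y$. The function $f$ vanishes on $(-\infty,0)$, is positive at $0$ and is continuous on $[0,\infty]$. So $A$ is attained at some $0\leq x<y\leq\infty$.

The point $x$ is a local maximum of $f$, so $\Phi(x)\geq Gf(x)$ by Lemma \ref{lem:visc}(b). If $y<\infty$, it is a local minimum, so $\Phi(y)\leq Gf(y)$. If $y=\infty$, the same holds because $\Phi(\infty)=U(\infty)-\beta\varphi(\infty)=\beta f(\infty)$. Therefore:
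\begin{equation*}
\Phi(x)-\Phi(y)\geq(\beta+\lambda)A-\lambda\E\big(f(x-Y)-f(y-Y)\big)\geq\beta A>0.
\end{equation*}
This contradicts $\Phi'\geq0$. Hence $v'\geq k$ on $\D$, that is, $b\geq\hat b$. Since $b_0<B(\theta)$ was arbitrary, the lemma follows.
\end{proof}

\begin{thm}\label{thm:surv}
Let $0<r<\beta$ and assume \eqref{eq:ARA}. If $\Psi(r\gamma_\infty)>\beta-r$, the value $+\infty$ being allowed, then the company survives.
\end{thm}
\begin{proof}
We have $\theta>0$ and $B(\theta)>\lambda m$. Apply Lemmas \ref{lem:lower} and \ref{lem:drift}(a).
\end{proof}

For the converse and the critical case we need the drift up to an integrable error. Assume that $\theta>0$ and that $M(\theta')<\infty$ for some $\theta'>\theta$. Let $\varepsilon_0=\frac14\min(1,\theta,\theta'-\theta)$. Put $g(x)=r\gamma(r\max(x,n_0))$ for $x\in\mathbb{R}$, where the integer $n_0$ is so large that $|g-\theta|\leq\varepsilon_0$. Let $\omega_n$ be the oscillation of $g$ on $[n,n+1]$. For $0<\varepsilon\leq\varepsilon_0$ define:
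\begin{equation*}
\eta(x)=e^{-\varepsilon x}+\sum_{n\geq n_0}\frac{\omega_n}{\cosh(\varepsilon(x-n))}.
\end{equation*}
Then $\eta(x)\to0$ as $x\to\infty$, and for all real $x,y$:
\begin{equation}\label{eq:eta}
|\eta'|\leq\varepsilon\eta,\qquad|g(y)-g(x)|\leq3e^{\varepsilon|x-y|}\eta(x).
\end{equation}
If $\gamma$ has bounded variation near infinity, then $\int_0^\infty\eta<\infty$.

\begin{lem}\label{lem:sharp}
Under these assumptions, and for $\varepsilon$ small enough:
\begin{enumerate}[\upshape(a)]
\item $rw(x)/\oU(\mu+rx)\to e^{\gamma_\infty B(\theta)}$ as $x\to\infty$;
\item if $B(\theta)=0$, then $\limsup_{x\to\infty}b(x)\leq0$;
\item if $B(\theta)>0$, then $b(x)=B(g(x))+O(\eta(x))$ as $x\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{I.} We construct an approximate solution. In this step the constants in $O(\cdot)$ do not depend on $x$, $y$ or $\varepsilon$. Put:
\begin{equation*}
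\bar g(x)=\int_x^{x+1}g,\qquad\hat b=B(\bar g),\qquad\hat c(x)=\mu+rx-\hat b(x).
\end{equation*}
By \eqref{eq:eta}, each of $\bar g-g$, $\bar g'$ and $\hat b'$ is $O(\eta)$. Let $u(x)=U'(rn_0)\exp(-\int_{n_0}^xg)$, so that $u(x)=U'(rx)$ for $x\geq n_0$. Define on $\mathbb{R}$:
\begin{equation*}
w_0(x)=\frac{u(\hat c(x)/r)}{\bar g(x)}.
\end{equation*}
The ratio $w_0/u$ lies between two positive constants, and $-w_0'/w_0=g+O(\eta)$. For $y\geq0$ we thus have $w_0(x-y)/w_0(x)=O(e^{(\theta+\varepsilon_0)y})$, and the logarithm of this ratio is $g(x)y+O(ye^{\varepsilon y}\eta(x))$. Since $|e^a-e^{a'}|\leq|a-a'|\max(e^a,e^{a'})$, we get:
\begin{equation}\label{eq:ratio}
\frac{w_0(x-y)}{w_0(x)}=e^{g(x)y}+O\big(\eta(x)\,y\,e^{(\theta+2\varepsilon_0)y}\big).
\end{equation}
Hence $\E w_0(x-Y)=w_0(x)(M(g(x))+O(\eta(x)))$. In the same way $u(x+y)/u(x)=e^{-g(x)y}+O(\eta(x)ye^{-\theta y/2})$, which we integrate over $y\geq0$.

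Let $\LL f=\hat bf'-Gf$. Using the definition of $B$, we obtain for large $x$:
\begin{equation}\label{eq:approx}
\begin{aligned}
-w_0'&=U'(\hat c)(1+O(\eta)),&\qquad\LL w_0&=w_0(-r+O(\eta)),\\
\oU(\hat c)&=w_0(r+O(\eta)),&\LL(\eta w_0)&=\eta w_0(-r+O(\eta)+O(\varepsilon)).
\end{aligned}
\end{equation}
The last estimate uses $|\eta(x-y)/\eta(x)-1|\leq\varepsilon ye^{\varepsilon y}$.

\textbf{II.} We prove that for some constant $K$:
\begin{equation}\label{eq:sandwich}
|w-w_0|\leq K\eta w_0\quad\text{on }\mathbb{R}.
\end{equation}
We choose first $\varepsilon$ small, then $x_1$ large, then $K$ large. For every $b_0<B(\theta)$, Lemma \ref{lem:lower} gives $v'(x)\geq U'(\mu+rx-b_0)$ for large $x$, hence $rw(x)\geq\oU(\mu+rx-b_0)$. So $\liminf w/w_0\geq1$, and we may assume that $w\geq w_0/2$ on $[x_1,\infty)$. On $(-\infty,x_1]$ both $\eta$ and $\eta w_0$ are bounded away from zero. We may therefore assume that $K\eta\geq1$ and $K\eta w_0\geq v_\infty$ there, so that \eqref{eq:sandwich} holds on $(-\infty,x_1]$.

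Let $f=(1+K\eta)w_0$. If $w-f$ is positive somewhere, it has a positive global maximum at some $x>x_1$. There $\widehat H(x,-f')\geq Gw>Gf$. On the other hand, taking $c=\hat c$ in the infimum and using \eqref{eq:approx}:
\begin{equation*}
\widehat H(x,-f')-Gf\leq\oU(\hat c)+\LL f\leq\big(O(1)-Kr/2\big)\eta w_0<0.
\end{equation*}
This contradiction proves the upper bound.

Now let $f=(1-K\eta)w_0$. If $f-w$ is positive somewhere, it has a positive global maximum at some $x>x_1$. There $\widehat H(x,-f')\leq Gw<Gf$. Since $w\geq w_0/2$, the number $t=K\eta(x)$ is less than $1/2$. By \eqref{eq:eta} and \eqref{eq:approx}:
\begin{equation*}
p:=-f'(x)=(1-t')U'(\hat c),\qquad t'=t\big(1+O(\varepsilon)+O(1/K)\big).
\end{equation*}
Let $\gamma_-$ be the infimum of $\gamma$ on $[\hat c,\infty)$. Then $U'(c)\leq U'(\hat c)e^{-\gamma_-(c-\hat c)}$ for $c\geq\hat c$, and so:
\begin{align*}
\Gamma&:=\max_c\{U(c)-U(\hat c)-(c-\hat c)p\}\\
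&\leq\frac{U'(\hat c)}{\gamma_-}\big(t'+(1-t')\log(1-t')\big)\leq\frac{U'(\hat c)}{\gamma_-}\,t'^2.
\end{align*}
Here $U'(\hat c)/\gamma_-=rw_0(1+o(1))$ as $x_1\to\infty$. Consequently:
\begin{align*}
\widehat H(x,p)-Gf&=\oU(\hat c)+\LL f-\Gamma\\
&\geq rw_0\,t\,\big(1-t-O(\varepsilon)-O(1/K)-o(1)\big)>0.
\end{align*}
This contradiction proves \eqref{eq:sandwich}. Part (a) follows from \eqref{eq:sandwich} and \eqref{eq:approx}.

\textbf{III.} By \eqref{eq:sandwich} and \eqref{eq:approx}:
\begin{equation*}
Gw=Gw_0+O(\eta w_0)=\oU(\hat c)-\hat b\,U'(\hat c)+O(\eta w_0).
\end{equation*}
With \eqref{eq:J} and \eqref{eq:Qw} this becomes:
\begin{equation*}
J_x(b(x))=J_x(\hat b(x))+O(\eta(x)w_0(x)).
\end{equation*}
The function $J_x$ vanishes at $0$ and increases for $h>0$. For $h$ in a bounded set and large $x$, we have $J_x'(h)=h|U''(\mu+rx-h)|$, and the second factor lies between two positive multiples of $w_0(x)$. If $B(\theta)=0$, then $J_x(b(x))=o(w_0(x))$, which gives (b). If $B(\theta)>0$, then $b(x)>0$ for large $x$ by Lemma \ref{lem:lower}. Hence $b=\hat b+O(\eta)$, which gives (c).
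\end{proof}

The function $\Lambda(a)=\lambda\int_0^\infty e^{ay}\oF(y)\,dy$ is smooth on $(-\infty,\theta')$ and has a positive derivative. Moreover $\Lambda(0)=\lambda m$ and $\Lambda(\theta)=B(\theta)+\delta/\theta$. So if $\Psi(\theta)\geq\delta$, then for large $x$ the equation
\begin{equation}\label{eq:rho}
\Lambda(\rho(x))=B(r\gamma(rx))
\end{equation}
has a unique root $\rho(x)$, whose limit lies in $[0,\theta)$. It is a local adjustment coefficient in the sense of Asmussen and Nielsen \cite{AN}. The last part of the next proof is a Lyapunov argument of the kind introduced by Lamperti \cite{Lam}. We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants for large $x$.

\begin{thm}\label{thm:exact}
Let $0<r<\beta$, assume \eqref{eq:ARA}, and let $\E e^{\theta'Y}<\infty$ for some $\theta'>r\gamma_\infty$.
\begin{enumerate}[\upshape(a)]
\item If $\Psi(r\gamma_\infty)<\beta-r$, then ruin is certain.
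\item Let $\Psi(r\gamma_\infty)\geq\beta-r$, and let $\gamma$ be monotone, or of bounded variation, near infinity. With $\rho$ given by \eqref{eq:rho} and $n_0$ large, put:
\begin{equation*}
s(x)=\exp\left(-\int_{n_0}^x\rho(y)\,dy\right).
\end{equation*}
If $\int^\infty s=\infty$, then ruin is certain. Otherwise the company survives and $\psi(x)\asymp\int_x^\infty s$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let first $\theta=0$. By Theorem \ref{thm:nec} we may assume that $U$ is bounded. Then $\oU(c)\geq U'(c+1)=e^{-o(c)}$, whereas $S_\zeta$ has a finite exponential moment. So \eqref{eq:nec} fails.

Now let $\theta>0$, so that $B(\theta)<\lambda m$. If $B(\theta)<0$, then Lemma \ref{lem:sharp}(a) contradicts the necessary condition \eqref{eq:rw}. If $B(\theta)\geq0$, then Lemma \ref{lem:sharp} gives $\limsup b<\lambda m$, and Lemma \ref{lem:drift}(b) applies.

(b) Here $B(\theta)\geq\lambda m>0$. For $n_0$ large, $\rho=\Lambda^{-1}(B(g))$ is defined on $\mathbb{R}$, is at most $\theta$, and is a Lipschitz function of $g$. For real $K$ and $x\geq0$ put:
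\begin{equation*}
s_K(x)=\exp\left(-\int_0^x(\rho+K\eta)\right),\qquad I_K(x)=\lambda\int_0^x\frac{s_K(x-y)}{s_K(x)}\oF(y)\,dy.
\end{equation*}
Since $\eta$ is integrable, $s_K\asymp s$. We argue as in \eqref{eq:ratio}, note that $\int_x^\infty e^{\theta y}\oF(y)\,dy=O(e^{-\varepsilon x})$, and use Lemma \ref{lem:sharp}(c). This gives:
\begin{equation*}
I_0(x)=\Lambda(\rho(x))+O(\eta(x))=b(x)+O(\eta(x)).
\end{equation*}
Passing from $I_0$ to $I_K$ multiplies the integrand by $\exp(K\int_{x-y}^x\eta)$, so $I_K-I_0$ has the sign of $K$. The range $0\leq y\leq1$ alone shows that $|I_K-I_0|\geq C_1|K|\eta$ whenever $x\geq1$ and $|K|\eta(x)\leq1$, with $C_1>0$ independent of $K$. Hence there are $K>0$ and $L$ such that:
\begin{equation*}
I_{-K}\leq b\leq I_K\quad\text{on }\D\cap[L,\infty).
\end{equation*}
Let $W_\pm(x)=\int_0^{\max(x,0)}s_{\pm K}$. By Fubini's theorem:
\begin{equation*}
b(x)W_\pm'(x)+\lambda\E\big(W_\pm(x-Y)-W_\pm(x)\big)=s_{\pm K}(x)\big(b(x)-I_{\pm K}(x)\big).
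\end{equation*}
By Lemma \ref{lem:drift}, until $X$ falls below $L$, the process $W_+(X)$ is a nonnegative local supermartingale and $W_-(X)$ is a local submartingale.

Suppose that $\int^\infty s=\infty$. Started at any integer time $n$ and stopped below $L$, the supermartingale has a finite limit, while $W_+(\infty)=\infty$. So with probability zero $X$ stays at least $L$ after time $n$ and tends to infinity. By Lemma \ref{lem:zeroone}, ruin is certain.

Suppose that $\int^\infty s<\infty$. Then the functions $\overline W_\pm=W_\pm(\infty)-W_\pm$ are bounded, and $\overline W_\pm(X_t)\to0$ on $\{T_L=\infty\}$. For $x\geq L$ optional stopping gives:
\begin{equation*}
\frac{\overline W_+(x)}{\overline W_+(0)}\leq\PP_x(T_L<\infty)\leq\frac{\overline W_-(x)}{\overline W_-(L)}.
\end{equation*}
Together with \eqref{eq:TL} this proves (b).
\end{proof}

\begin{rem}
Let $U(c)=1-e^{-\gamma c}$, and suppose that $r\gamma$ is not the abscissa of convergence of $M$. Then the company survives if $\Psi(r\gamma)>\beta-r$, and otherwise ruin is certain. For exponential claims of mean $1/\xi$ no value of $r\gamma$ needs to be excluded, and the company survives if and only if:
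\begin{equation*}
\lambda r^2\gamma^2>(\beta-r)\,\xi\,(\xi-r\gamma).
\end{equation*}
\end{rem}

\begin{rem}
Both outcomes occur at the threshold. Let $U'(c)=(1+c)^{-k}e^{-\gamma_\infty c}$ with $k\geq0$ and $\Psi(\theta)=\delta$, under the moment condition of Theorem \ref{thm:exact}. Since $B'(\theta)=\Psi'(\theta)/\theta$ and $\Lambda'(0)=\Psi''(0)/2$, we have:
\begin{equation*}
\rho(x)=\frac{A}{x}+O(x^{-2}),\qquad A=\frac{2k\Psi'(\theta)}{\theta\Psi''(0)}.
\end{equation*}
Ruin is certain if $A\leq1$, and $\psi(x)\asymp x^{1-A}$ if $A>1$.
\end{rem}

\section{Subexponential claims}\label{sec:heavy}

Section \ref{sec:exp} does not cover heavy-tailed claims when the absolute risk aversion tends to zero. We now show that in this regime the constant in \eqref{eq:nec} is sharp.

We use two standard facts, see \cite{EKM}. First, if $F$ is subexponential, then $\oF(x+y)\sim\oF(x)$ for each $y$, and the compound geometric sum $S_\zeta$ satisfies $\PP(S_\zeta>x)\sim(\lambda/\delta)\oF(x)$. Second, if $F$ is also in the maximum domain of attraction of the Fr\'echet or the Gumbel law, then there is a function $a(x)\to\infty$, with $a(x)=O(x)$, such that:
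\begin{equation}\label{eq:MDA}
\frac{\oF(x+ta(x))}{\oF(x)}\to\chi(t)
\end{equation}
uniformly for $t$ near $0$. Here $\chi(t)=(1+t/\kappa)^{-\kappa}$ or $\chi(t)=e^{-t}$, so $\chi'(0)=-1$. The Pareto, lognormal and heavy-tailed Weibull laws have both properties.

\begin{thm}\label{thm:heavy}
Let $0<r<\beta$, and let $F$ be subexponential and in the Fr\'echet or Gumbel maximum domain of attraction. Let $U$ be bounded and suppose that $\ell=\lim_{x\to\infty}\oU(rx)/\oF(x)$ exists in $[0,\infty]$. Put:
\begin{equation*}
\ell^*=\frac{\lambda r\,U(\infty)}{\beta(\beta-r)}.
\end{equation*}
If $\ell>\ell^*$, then ruin is certain. If $\ell<\ell^*$, then $b(x)\to\infty$ and the company survives.
\end{thm}
\begin{proof}
Dividing \eqref{eq:nec} by $\oF(z)$ and letting $z\to\infty$ gives $\ell\leq\ell^*$. This proves the first claim. Assume now that $\ell<\ell^*=\lambda rv_\infty/\delta$.

\textbf{I.} We show that $\liminf Q(x)/\oF(x)>0$. Suppose that $Q(x)=o(\oF(x))$ along a sequence $x\to\infty$; all limits in this step are along it. Fix a small $\varepsilon>0$ and put:
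\begin{equation*}
h=\varepsilon a(x),\qquad x^+=x+\varepsilon h,\qquad V=v(x^+)-v(x).
\end{equation*}
For $z\in[x,x^+]$ the definition of $Q$ gives:
\begin{align}\label{eq:Qinc}
Q(z)={}&Q(x)+(\beta+\lambda)\big(v(z)-v(x)\big)-\lambda\E\big(v(z-Y)-v(x-Y)\big)\\
&-\big(U(\mu+rz)-U(\mu+rx)\big).\notag
\end{align}
In particular $Q(z)\leq Q(x)+(\beta+\lambda)V$. By \eqref{eq:Q}, the concavity of $U$ and \eqref{eq:MDA}, for a.e. such $z$:
\begin{align*}
hv'(z)&\leq Q(z)+U(\mu+rx)-U(\mu+rx-h)\\
&\leq(\beta+\lambda)V+\oF(x)\big(\ell(\chi(-\varepsilon/r)-1)+o(1)\big).
\end{align*}
Integrating over $[x,x^+]$ and dividing by $h$, we get:
\begin{equation}\label{eq:V}
\limsup\frac{V}{\oF(x)}\leq\frac{\varepsilon\ell(\chi(-\varepsilon/r)-1)}{1-\varepsilon(\beta+\lambda)}=\frac{\ell}{r}\varepsilon^2+o(\varepsilon^2).
\end{equation}
Since $h\to\infty$, it also follows that $v'=o(\oF(x))$ uniformly on $[x,x^+]$.

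Fix $L$. Keeping only the events $\{Y\leq L\}$ and $\{x<Y\leq x^+-L\}$ gives:
\begin{align*}
\E\big(v(x^+-Y)-v(x-Y)\big)&\geq F(L)\big(v(x^+-L)-v(x)\big)\\
&\quad+v(L)\big(\oF(x)-\oF(x^+-L)\big)\\
&=F(L)V+v(L)\big(1-\chi(\varepsilon^2)\big)\oF(x)+o(\oF(x)).
\end{align*}
We insert this into \eqref{eq:Qinc} with $z=x^+$ and use $Q(x^+)\geq0$:
\begin{equation*}
\big(\lambda v(L)+\ell\big)\big(1-\chi(\varepsilon^2)\big)\leq\big(\beta+\lambda\oF(L)\big)\limsup\frac{V}{\oF(x)}.
\end{equation*}
Let $L\to\infty$, apply \eqref{eq:V}, divide by $\varepsilon^2$ and let $\varepsilon\to0$. We obtain $\lambda v_\infty+\ell\leq\beta\ell/r$, that is, $\ell\geq\ell^*$. This is a contradiction.

\textbf{II.} For fixed $K$ and $|h|\leq K$:
\begin{align*}
J_x(h)&\leq KU'(\mu+rx-K)\\
&\leq K\big(\oU(\mu+rx-K-1)-\oU(\mu+rx-K)\big)=o(\oF(x)).
\end{align*}
By \eqref{eq:J} and step I, $|b(x)|\to\infty$.

\textbf{III.} It remains to find the sign of $b$. At a local maximum $x$ of $d$, Lemma \ref{lem:visc}(b) gives $Gv(x)\leq H(x,U'(\mu+rx))=U(\mu+rx)$, so $Q(x)=0$. By step I, $d$ has no local maximum on some half-line. Hence $d$ is eventually monotone.

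Suppose that $d$ is eventually nonincreasing. Then $rw(z)\leq\oU(\mu+rz)$ for large $z$. For $p>0$ let $x_p$ minimize $w(x)+px$ over $x\geq0$, and write the minimizer in the definition of $\widehat H(x_p,p)$ as $\mu+rz_p$. Both $x_p$ and $z_p$ tend to infinity as $p\to0$. So for small $p$:
\begin{equation*}
Gw(x_p)\geq\widehat H(x_p,p)\geq r\big(w(z_p)+pz_p-px_p\big)\geq rw(x_p).
\end{equation*}
Also $\E w(x-Y)\geq F(x)w(x)+\oF(x)v_\infty$, so $Gw(x)\leq\beta w(x)-\lambda v(x)\oF(x)$. Therefore:
\begin{equation*}
\lambda v(x_p)\oF(x_p)\leq\delta w(x_p)\leq\frac{\delta}{r}\,\oU(\mu+rx_p).
\end{equation*}
Letting $p\to0$ gives $\ell\geq\ell^*$, again a contradiction.

Thus $d$ is eventually nondecreasing, and $b(x)\geq0$ for large $x$. By step II, $b(x)\to\infty$, and Lemma \ref{lem:drift}(a) applies.
\end{proof}

\begin{rem}
Let $\oF(x)=(1+x)^{-\kappa}$ with $\kappa>1$, and $U'(c)=(1+c)^{-k}$, so that $k>0$ is the limiting relative risk aversion. For all $0<r<\beta$, ruin is certain if $k<\kappa+1$, and the company survives if $k>\kappa+1$. For $k=\kappa+1$ it survives if $\lambda r^{\kappa+1}>\beta(\beta-r)$, and ruin is certain if $\lambda r^{\kappa+1}<\beta(\beta-r)$.
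\end{rem}

\section{Interest equal to the discount rate}\label{sec:equal}

Theorem \ref{thm:nec} does not extend to $r=\beta$. In this case the marginal value of capital is a supermartingale, which is the idea behind \cite{CW}. In the presence of ruin it also measures the ruin probability.

\begin{thm}\label{thm:equal}
Let $r=\beta$. Suppose that $F$ has a density and that the hazard rate $F'/\oF$ is bounded, and bounded away from zero near infinity. Then the company survives, and there are constants $C_1,C_2>0$ such that for large $x$:
\begin{equation*}
C_1U'(\mu+rx)\leq\psi(x)\leq C_2\frac{U(\mu+rx)}{\mu+rx}.
\end{equation*}
In particular $\psi(x)\asymp x^{\alpha-1}$ for $U(c)=c^\alpha$, $0<\alpha<1$.
\end{thm}
\begin{proof}
Choose $L\geq1$ and $C_0>0$ with $\oF(z-1)-\oF(z)\geq C_0\oF(z)$ for $z\geq L$. Let $x>L$. By the compensation formula:
\begin{equation*}
\PP_x(T_L<\tau)\geq\lambda\E_x\int_0^{T_L}\big(\oF(X_s-1)-\oF(X_s)\big)ds\geq C_0\PP_x(T_L=\tau<\infty).
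\end{equation*}
Hence $\psi(x)\leq(1+1/C_0)\PP_x(T_L<\tau)$.

Fix $t$, and let $\sigma=T_L\wedge t$ and $0<\varepsilon\leq e^{-rt}$. Up to time $\sigma$, the optimal dividends for $x$ can also be paid from $x\pm\varepsilon$. So \eqref{eq:DPP} gives:
\begin{equation}\label{eq:shift}
v(x\pm\varepsilon)-v(x)\geq\E_x\Big(e^{-r\sigma}\big(v(X_\sigma\pm\varepsilon e^{r\sigma})-v(X_\sigma)\big)\Big).
\end{equation}
With the plus sign, the right side is at least $\varepsilon p_{L+1}\PP_x(T_L<\tau,\,T_L\leq t)$. Divide by $\varepsilon$, and let $\varepsilon\to0$ and then $t\to\infty$. By \eqref{eq:Lip}:
\begin{equation*}
p_{L+1}\PP_x(T_L<\tau)\leq\frac{(\beta+\lambda)v(x)}{\mu+rx}.
\end{equation*}
Since $v(x)\leq U(\mu+rx)/r$, this proves the upper bound, and hence survival.

Let $\bar p(z)$ be the essential supremum of $v'$ on $[\max(z-1,0),\infty)$. It is bounded and tends to zero. With the minus sign, \eqref{eq:shift} gives:
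\begin{equation*}
v(x)-v(x-\varepsilon)\leq\varepsilon\E_x\bar p(X_\sigma)+v(0)\E_x\big(e^{-r\sigma};0\leq X_\sigma<\varepsilon e^{r\sigma}\big).
\end{equation*}
The hazard rate is bounded, so $\oF(z-y)-\oF(z)\leq Cy\oF(z)$ for $0\leq y\leq1$. By the compensation formula, the last expectation is at most:
\begin{equation*}
C\varepsilon\lambda\E_x\int_0^\sigma\oF(X_s)\,ds\leq C\varepsilon\psi(x).
\end{equation*}
For large $x$, Lemma \ref{lem:drift}(c) gives $v(x)-v(x-\varepsilon)\geq\varepsilon U'(\mu+rx)$. Divide by $\varepsilon$ and let $t\to\infty$. By Lemma \ref{lem:zeroone}, $\limsup_t\E_x\bar p(X_\sigma)\leq\bar p(0)\psi(x)/\pi_L$. The lower bound follows.
\end{proof}

\begin{rem}
Survival is asserted only for large initial capital, and we do not treat $r>\beta$. For $0<r<\beta$ and monotone absolute risk aversion with a finite limit, Section \ref{sec:exp} leaves one case open: $r\gamma_\infty$ is exactly the abscissa of convergence of $M$, and $\Psi(r\gamma_\infty)\leq\beta-r$. For abscissa zero, Theorem \ref{thm:heavy} decides this case under its regularity assumptions, except when $\ell=\ell^*$.
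\end{rem}

\begin{thebibliography}{99}
\small

\bibitem{Acik} \"O. T. A\c{c}\i kg\"oz, \emph{On the existence and uniqueness of stationary equilibrium in Bewley economies with production}, J. Econom. Theory 173 (2018), 18--55.

\bibitem{AT} H. Albrecher and S. Thonhauser, \emph{Optimal dividend strategies for a risk process under force of interest}, Insurance Math. Econom. 43 (2008), 134--149.

\bibitem{AN} S. Asmussen and H. M. Nielsen, \emph{Ruin probabilities via local adjustment coefficients}, J. Appl. Probab. 32 (1995), 736--755.

\bibitem{BCP} S. Baran, C. Constantinescu and Z. Palmowski, \emph{Asymptotic expected utility of dividend payments in a classical collective risk process}, Risks 11 (2023), no. 4, 64.

\bibitem{BP} S. Baran and Z. Palmowski, \emph{Optimizing the expected utility of dividend payments for a Cram\'er-Lundberg risk process}, Appl. Math. (Warsaw) 44 (2017), 247--265; arXiv:1110.5446.

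\bibitem{BS} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{Cab} R. J. Caballero, \emph{Consumption puzzles and precautionary savings}, J. Monetary Econom. 25 (1990), 113--136.

\bibitem{CW} G. Chamberlain and C. A. Wilson, \emph{Optimal intertemporal consumption under uncertainty}, Rev. Econom. Dynam. 3 (2000), 365--395.

\bibitem{Davis} M. H. A. Davis, \emph{Markov Models and Optimization}, Chapman \& Hall, 1993.

\bibitem{DeFin} B. De Finetti, \emph{Su un'impostazione alternativa della teoria collettiva del rischio}, Trans. XVth Int. Congress of Actuaries 2 (1957), 433--443.

\bibitem{EKM} P. Embrechts, C. Kl\"uppelberg and T. Mikosch, \emph{Modelling Extremal Events for Insurance and Finance}, Springer, 1997.

\bibitem{Gerb} H. U. Gerber, \emph{Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess}, Mitt. Verein. Schweiz. Versicherungsmath. 69 (1969), 185--228.

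\bibitem{Hipp} C. Hipp, \emph{Company value with ruin constraint in Lundberg models}, Risks 6 (2018), no. 3, 73.

\bibitem{Hub} F. Hubalek and W. Schachermayer, \emph{Optimizing expected utility of dividend payments for a Brownian risk process and a peculiar nonlinear ODE}, Insurance Math. Econom. 34 (2004), 193--225.

\bibitem{Kom} J. Koml\'os, \emph{A generalization of a problem of Steinhaus}, Acta Math. Acad. Sci. Hungar. 18 (1967), 217--229.

\bibitem{KLP} A. E. Kyprianou, R. Loeffen and J.-L. P\'erez, \emph{Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes}, J. Appl. Probab. 49 (2012), 150--166.

\bibitem{Lam} J. Lamperti, \emph{Criteria for the recurrence or transience of stochastic process.~I}, J. Math. Anal. Appl. 1 (1960), 314--330.

\bibitem{Rab} G. Rabault, \emph{When do borrowing constraints bind? Some new results on the income fluctuation problem}, J. Econom. Dynam. Control 26 (2002), 217--245.

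\bibitem{SE} J. Schechtman and V. L. S. Escudero, \emph{Some results on ``An income fluctuation problem''}, J. Econom. Theory 16 (1977), 151--166.

\bibitem{Schmidli} H. Schmidli, \emph{Stochastic Control in Insurance}, Springer, 2008.

\bibitem{Soner} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986), 552--561.

\end{thebibliography}

\end{document}
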